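# Near-Minimal Exact Model Reduction for Continuous-Time Open Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a Lindblad model can be if it must reproduce exactly the expectation values of given observables, from given initial states, under a finite-dimensional time-independent Lindblad equation. Let $d\ge1$ be the dimension of the minimal *linear* model. We construct an exact Lindblad model on an algebra of dimension at most $2d$, with a quantum channel as reduction map. This is within a factor of two of the minimum for every system. The bound $2d$ is sharp for every even $d$, and computing the exact minimum is NP-hard. The reduced observables may have larger norms than the original ones, and two further constructions control this overhead. One has $d+1$ levels and overhead at most $2d+\sqrt d$. The other has $\mathrm{poly}(d)$ levels and overhead $O(\sqrt d\log^{3/2}d)$. The latter is optimal in the worst case up to the logarithmic factor: if the reduction map is a channel, no number of levels depending only on $d$ guarantees overhead below $\sqrt d/5$.

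## 1 Introduction

### 1.1 Context and motivation

Simulations of open many-body systems usually concern a few observables and a restricted set of initial states. Linear system theory gives the smallest linear equation that reproduces these outputs, and its dimension $d$ can be far below that of the full operator space. A quantum simulator, however, needs completely positive and trace-preserving (CPTP) dynamics.

Grigoletto, Tao, Ticozzi and Viola [1] posed the problem of finding the smallest exact model of Lindblad form. They enlarge the reachable and observable spaces to (possibly distorted) operator algebras, and their main theorem shows that the generator compressed to such an algebra is again Lindblad. As they point out, this form of model reduction (MR) has no guarantee of minimality. The resulting algebra can in fact be exponentially larger than the space that generates it.

**Key advances.** We show that the enlargement is unnecessary: Lindblad form costs at most a factor of two in dimension. This solves the minimization problem of [1] to within that factor, and we prove that solving it exactly is NP-hard. The saving uses the freedom, allowed in [1], to choose any linear output map. Observables of larger norm are more costly to estimate, so we also determine, up to a polylogarithmic factor, the worst-case growth of norm in reductions whose size depends only on $d$.

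**Related work.** The algebraic method has versions for discrete time, filters, controlled dynamics and approximate reduction [2–5]. Compression of measurements with both an encoding and a decoding channel is studied in [6], and extension of semigroups from operator systems to algebras in [7]. Reductions with encoding and decoding channels never increase the norms of observables. Theorem 5 below therefore shows that their size cannot be bounded in terms of $d$.

The closest precursor of our constructions is due to Wolf and Pérez-García [8]. They realize a single bounded discrete-time sequence of linear order $d$ on $d+2$ levels, hence on an algebra of dimension quadratic in $d$, by storing a vector in coherences. Continuous-time versions of this device appear in [9,10], and a related amplitude encoding in [11]. We use that device in Sec. 4. To our knowledge, the linear bound on the algebra dimension, the hardness result and the overhead bounds in terms of $d$ alone are new. The complexity of classical positive realization is studied in [12], and quadratic Lyapunov bounds for Euclidean transients in [13]. Other borrowed tools are credited where they are used.

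### 1.2 Structure and summary of main results

Section 2 states the problems. The results are as follows.

- *Dimension (Sec. 3).* The minimal algebra dimension $q$ satisfies $d\le q\le2d$ (Theorem 1). The upper bound is attained for each even $d$, and computing $q$ is NP-hard (Theorem 2).
- *Overhead (Sec. 4).* With a CPTP reduction map, $d+1$ levels suffice for overhead $2d+\sqrt d$ (Theorem 3), and polynomially many levels for overhead $O(\sqrt d\log^{3/2}d)$ (Theorem 4). Overhead of order $\sqrt d$ is unavoidable in the worst case (Theorem 5).

The three upper bounds come from three different models. In particular, we claim no overhead bound for the model of Theorem 1. Section 5 gives a spin chain on which the improvement over [1] is exponential, and Sec. 6 concludes. Appendix A proves Theorem 4.

## 2 Exact models of quantum semigroups with outputs

### 2.1 Setting and problem statement

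A *quantum dynamical semigroup with output* (QSO) consists of a finite-dimensional unital $*$-algebra $\mathscr A\subseteq\mathfrak B(\mathcal H)$, a Lindblad generator $\mathcal L$ on $\mathscr A$, a set $\mathfrak S\subset\mathscr A$ of density operators, and finitely many nonzero Hermitian $O_i\in\mathscr A$. Its outputs are
$$y_i(t,\rho)=\operatorname{tr}\big(O_i\,e^{t\mathcal L}\rho\big),\qquad t\ge0,\ \rho\in\mathfrak S .$$
General linear output maps are covered by taking real and imaginary parts.

**Definition 1.** An *exact model* consists of an algebra $\check{\mathscr A}=\bigoplus_k\mathbb C^{n_k\times n_k}$, a Lindblad generator $\check{\mathcal L}$ on it, Hermitian $\check O_i\in\check{\mathscr A}$, and a linear map $\mathcal R:\mathscr A\to\check{\mathscr A}$ sending $\mathfrak S$ to density operators, such that
$$\operatorname{tr}\big(\check O_i\,e^{t\check{\mathcal L}}\mathcal R\rho\big)=y_i(t,\rho)\qquad\text{for all } i,\ t\ge0,\ \rho\in\mathfrak S .$$
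Its *dimension* is $\sum_k n_k^2$, its number of *levels* is $\check n=\sum_kn_k$, and its *overhead* is $\Lambda=\max_i\|\check O_i\|/\|O_i\|$. It is *physical* if $\mathcal R$ is CPTP.

Here $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $|\cdot|$ for the Euclidean norm of a vector. An output can be estimated to accuracy $\epsilon\|O_i\|$ from $O(\Lambda^2/\epsilon^2)$ runs of the model.

**Problem 1** ([1, Problem 1]). *Find an exact model of the least possible dimension $q$.*

**Problem 2.** *Find a physical exact model with few levels and small overhead.*

All models constructed below are physical, and our lower bounds on $q$ do not assume this. Theorems 1 and 2 therefore hold whether or not physicality is required in Problem 1.

### 2.2 The minimal linear model

Let $\mathscr N^\perp=\operatorname{span}_{\mathbb C}\{e^{t\mathcal L^\dagger}O_i\}$ be the observable space. For $A\in\mathscr N^\perp$, let $[A]$ be the function $(t,\rho)\mapsto\operatorname{tr}(Ae^{t\mathcal L}\rho)$ on $[0,\infty)\times\mathfrak S$. Set
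$$V=\{[A]:A\in\mathscr N^\perp\},\qquad d=\dim V,\qquad T_s[A]=[e^{s\mathcal L^\dagger}A].$$
Thus $T_s=e^{sG}$ is the time shift, and $V$ is spanned by the shifts of the outputs $y_i=[O_i]$. This is the standard minimal linear realization, in the Heisenberg picture. We assume $d\ge1$.

The space $V$ depends only on the outputs. It is therefore a quotient of a subspace of the algebra of any exact model, which gives $q\ge d$.

The real-valued functions in $V$ form an invariant real space $V_{\mathbb R}$ of dimension $d$, and each is $[A]$ for some Hermitian $A$. The shifts contract the supremum norm. Hence the eigenvalues of $G$ have nonpositive real part, and those on the imaginary axis are semisimple.

## 3 Model reduction to near-minimal dimension

### 3.1 Reduction to twice the linear dimension

It suffices to reproduce $G$ on a space of traceless observables.

**Lemma 1.** *Let $\check{\mathcal L}$ be a Lindblad generator on $\check{\mathscr A}$. Let $\iota$ be an injective real-linear map from $V_{\mathbb R}$ to the traceless Hermitian elements of $\check{\mathscr A}$, with $\check{\mathcal L}^\dagger\iota=\iota G$. Then $\check{\mathcal L}$ is the generator of a physical exact model.*

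*Proof.* Take a Hilbert–Schmidt orthonormal basis $X_k$ of $\iota(V_{\mathbb R})$, and Hermitian $A_k$ with $\iota[A_k]=X_k$. Put
$$\mathcal R(\rho)=\operatorname{tr}(\rho)\,\mathbb 1/\check n+\epsilon\sum_k\operatorname{tr}(A_k\rho)X_k,\qquad \check O_i=\iota(y_i)/\epsilon .$$
The map $\mathcal R$ preserves the trace. Its Choi matrix $\mathbb 1\otimes\mathbb 1/\check n+\epsilon\sum_kA_k^T\otimes X_k$ is positive for small $\epsilon>0$. For $v\in V_{\mathbb R}$ and $\rho\in\mathfrak S$ we have $\operatorname{tr}(\iota(v)\mathcal R\rho)=\epsilon\,v(0,\rho)$. Taking $v=T_ty_i$ proves exactness. ∎

**Theorem 1 (Near-minimal Lindblad reduction).** *Suppose that $G$ has $r$ real eigenvalues and $c$ pairs of nonreal ones, counted with multiplicity. Then the QSO has a physical exact model of dimension $4c+r+\min(r,1)$. In particular,*
$$d\le q\le 2d .$$

*Proof.* We realize the real Jordan form of $G$ as in Lemma 1, by a direct sum of two kinds of pieces.

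*Nonreal eigenvalues.* Consider a Jordan block of size $k$ with eigenvalue $\lambda=-\gamma+i\omega$, $\omega>0$, together with its conjugate. Take $k$ copies of $\mathbb C^{2\times2}$, each with Hamiltonian $\omega|1\rangle\langle1|$. For $j<k$, add a jump at rate $\gamma$ from copy $j$ to copy $j+1$ that acts as the identity on the qubit. On copy $k$, add the noise operator $\sqrt{2\gamma}\,|1\rangle\langle1|$.

The traceless observables $\bigoplus_j(z_j|1\rangle\langle0|+\text{h.c.})$ then evolve by
$$\dot z_j=\lambda z_j+\gamma z_{j+1},\qquad z_{k+1}=0 .$$
For $\gamma>0$ this is the required block. For $\gamma=0$ it is too, since then $k=1$. These pieces have total dimension $4c$.

*Real eigenvalues.* If $r\ge1$, we use a classical chain, following ideas of Soules and Minc [14]. List the negative eigenvalues as $-\gamma_1\le\dots\le-\gamma_s$, keeping each Jordan block consecutive, and put $\gamma_{s+1}=0$. On $\mathbb R^{s+1}$, let $E_k$ replace each of the first $k+1$ coordinates by their average. Define
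$$L_0=\sum_{k=1}^s(\gamma_k-\gamma_{k+1})(E_k-I),\qquad f_l=(\underbrace{1,\dots,1}_{l},-l,0,\dots,0)^T .$$
The vectors $f_1,\dots,f_s$ span the zero-sum subspace. Since $E_kf_l=0$ for $k\ge l$ and $E_kf_l=f_l$ for $k<l$, we get $L_0f_l=-\gamma_lf_l$. The matrix $L_0$ has zero row sums, and the term $k=s$ makes all its off-diagonal entries strictly positive.

Let $L_1$ annihilate the constants, and send $f_l$ to $f_{l-1}$ or to $0$ according to whether $l-1$ and $l$ belong to the same Jordan block. For small $\delta>0$, $L=L_0+\delta L_1$ is a Markov generator with the required Jordan blocks on the zero-sum subspace. Now append $r-s$ isolated states. On the zero-sum subspace of $\mathbb R^{r+1}$, this adds $r-s$ semisimple zero eigenvalues. The noise operators $\sqrt{L_{ab}}\,|b\rangle\langle a|$, $a\ne b$, implement the chain on the diagonal algebra $\mathbb C^{r+1}$.

Lemma 1 gives the model. Finally, $d=2c+r$ implies $4c+r+\min(r,1)\le2d$. ∎

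### 3.2 Sharpness and hardness of exact minimization

For a finite nonempty set $\mathfrak F\subset(0,\infty)$, let $\Sigma_{\mathfrak F}$ be the Hamiltonian QSO on $\bigoplus_{\omega\in\mathfrak F}\mathbb C^{2\times2}$ given by
$$H=\bigoplus_\omega\omega|1\rangle\langle1|,\qquad O=\bigoplus_\omega\sigma_x,\qquad\rho=\frac1{|\mathfrak F|}\bigoplus_\omega|+\rangle\langle+| .$$
Its output is $|\mathfrak F|^{-1}\sum_\omega\cos\omega t$, so $d=2|\mathfrak F|$.

**Lemma 2.** *For $\Sigma_{\mathfrak F}$, the number $q$ is the minimum of $\sum_k|\mathsf E_k|^2$ over finite families of finite nonempty sets $\mathsf E_k\subset\mathbb R$ with $\mathfrak F\subseteq\bigcup_k(\mathsf E_k-\mathsf E_k)$.*

*Proof.* Given such a family, take $\check H=\bigoplus_k\operatorname{diag}(\mathsf E_k)$. For each $\omega\in\mathfrak F$, choose two levels in one block with energy difference $\omega$. Their coherences give the embedding required in Lemma 1.

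Conversely, in any exact model each $i\omega$, $\omega\in\mathfrak F$, is an eigenvalue of $\check{\mathcal L}^\dagger$. We recall the known structure of such eigenvalues (compare [5, Theorem 1]). Choose $t_n\to\infty$ with $e^{\lambda t_n}\to1$ for all eigenvalues $\lambda$ on the imaginary axis. Then $e^{t_n\check{\mathcal L}^\dagger}$ converges to their spectral projection $\mathcal P$, which is therefore unital and completely positive.

By the Choi–Effros theorem [15], the range of $\mathcal P$ is a $C^*$-algebra under the product $\mathcal P(XY)$, with its inherited matrix order. Write it as $\bigoplus_k\mathbb C^{m_k\times m_k}$, so that $\sum_k m_k^2\le\dim\check{\mathscr A}$. On this algebra, $e^{t\check{\mathcal L}^\dagger}$ has the completely positive inverse $\lim_ne^{(t_n-t)\check{\mathcal L}^\dagger}$, so it is a $*$-automorphism. The generator is a derivation, hence of the form $i[\bigoplus_kH_k,\cdot\,]$. Take $\mathsf E_k$ to be the spectrum of $H_k$. ∎

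**Theorem 2.** *(a) For every even $d$ there is a QSO with $q=2d$.*

*(b) Deciding whether $q$ is at most a given integer is NP-hard. This holds already for Hamiltonian QSOs with one initial state, one observable and polynomially bounded integer energies.*

*Proof.* (a) Take $\mathfrak F$ linearly independent over $\mathbb Q$. Then $\mathsf E-\mathsf E$ contains at most $|\mathsf E|-1$ elements of $\mathfrak F$. Since $|\mathsf E|^2\ge4(|\mathsf E|-1)$, Lemma 2 gives $q\ge4|\mathfrak F|=2d$.

(b) It is NP-complete to decide whether the edges of a tripartite graph $\mathsf G$ can be partitioned into triangles [16]. Label its $n$ vertices by integers $a_u$ so that a sum of three labels determines the multiset of its summands. A greedy choice excludes $O(n^5)$ values at each step, so labels of polynomial size are found in polynomial time.

Let $\mathfrak F$ consist of the numbers $\omega_{uv}=|a_u-a_v|$ for the edges $uv$. These are distinct. We show that $q\le3|\mathfrak F|$ if and only if $\mathsf G$ has a triangle partition.

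A triangle partition gives sets $\{a_u,a_v,a_w\}$ of total cost $3|\mathfrak F|$.

Conversely, take a family as in Lemma 2 of cost at most $3|\mathfrak F|$. Assign to each edge $e$ one pair of points, in one $\mathsf E_k$, at distance $\omega_e$. This defines graphs $\mathsf G_k$ on the sets $\mathsf E_k$, with $|\mathfrak F|$ edges in total.

A triangle in $\mathsf G_k$ gives a relation $\pm\omega_e\pm\omega_f\pm\omega_g=0$ among three distinct edges. By the choice of labels, these edges have an orientation with equal in- and out-degree at each vertex. They therefore form a triangle of $\mathsf G$.

It follows that $\mathsf G_k$ contains no $K_4$. Otherwise $\mathsf G$ would contain triangles $uvw$ and $uvx$, and a third triangle containing one of $uw,vw$ and one of $ux,vx$. The remaining edge of that triangle would be $wx$, giving a $K_4$ in a tripartite graph.

By Turán's theorem, $\mathsf G_k$ has at most $|\mathsf E_k|^2/3$ edges, with equality only for a complete tripartite graph $K_{s,s,s}$. The cost bound forces equality for every $k$. Each $K_{s,s,s}$ is partitioned by the triangles $(x,y,x+y)$ with $x,y\in\mathbb Z_s$, and these yield a triangle partition of $\mathsf G$. ∎

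## 4 Model reduction with controlled overhead

### 4.1 Encoding observables in coherences

Identify $V$ with $\mathbb C^d$, viewed as column vectors. Define
$$\mathcal C=\Big\{\sum_k[A_k][A_k]^*:\ A_k\in\mathscr N^\perp,\ \sum_kA_kA_k^\dagger\le\mathbb 1\Big\},\qquad
\mathcal C^\circ=\{R\ge0:\operatorname{tr}RP\le1\ \ \forall P\in\mathcal C\},$$
where the sums are finite.

**Lemma 3.**

*(a) If $\sum_lv_lv_l^*\le P\in\mathcal C$, then $v_l=[B_l]$ for some $B_l\in\mathscr N^\perp$ with $\sum_lB_lB_l^\dagger\le\mathbb 1$.*

*(b) Both sets are compact and convex, and each contains a positive definite matrix. A matrix $P\ge0$ lies in $\mathcal C$ if and only if $\operatorname{tr}RP\le1$ for all $R\in\mathcal C^\circ$.*

*(c) $T_t\,\mathcal C\,T_t^*\subseteq\mathcal C$ for $t\ge0$.*

*Proof.* (a) Write $P=\sum_k[A_k][A_k]^*$ as in the definition. The inequality gives $v_l=\sum_kc_{kl}[A_k]$ for a contraction $(c_{kl})$. Take $B_l=\sum_kc_{kl}A_k$.

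(b) Convexity of $\mathcal C$ follows by concatenating rescaled families. By (a), families of length $d$ suffice, so $\mathcal C$ is compact. Small lifts of a basis give a positive definite element. The corresponding properties of $\mathcal C^\circ$ follow.

If $0\le P\notin\mathcal C$, then by (a), $P$ lies outside the closed convex set $\{P'-X:P'\in\mathcal C,\ X\ge0\}$. A separating functional is positive semidefinite. After rescaling, it is an $R\in\mathcal C^\circ$ with $\operatorname{tr}RP>1$.

(c) Apply the Kadison–Schwarz inequality $\Phi(A)\Phi(A)^\dagger\le\Phi(AA^\dagger)$ to $\Phi=e^{t\mathcal L^\dagger}$. ∎

Call an operator $\Gamma$ *dissipative* if $\Gamma+\Gamma^*\le0$. The next lemma adds an encoding channel and a classical clock to the coherence construction of [8–10].

**Lemma 4.** *Let $\mathcal K$ be a finite-dimensional Hilbert space, and let $\mathcal E:\mathcal K\to V$ be linear with $\mathcal E\mathcal E^*\in\mathcal C$. Let $\Gamma_0,\dots,\Gamma_m$ be dissipative on $\mathcal K$, and let $h_0,\dots,h_{m-1}>0$. Suppose that for each $i$ the system*
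$$\dot\xi_j=\Gamma_j\xi_j+\frac{\xi_{j+1}-\xi_j}{h_j}\quad(j<m),\qquad\dot\xi_m=\Gamma_m\xi_m\tag{1}$$
*has a solution with $\mathcal E\xi_0(t)=T_ty_i$ for all $t\ge0$ and $\max_j|\xi_j(0)|\le\Lambda\|O_i\|$. Then there is a physical exact model with $(m+1)(\dim\mathcal K+1)$ levels and overhead at most $\Lambda$.*

*Proof.* Let $\check{\mathscr A}=\bigoplus_{j=0}^m\mathfrak B(\mathbb C|0\rangle\oplus\mathcal K)$. On block $j$, use the Hamiltonian $(\Gamma_j-\Gamma_j^*)/2i$ and the noise operator $(-\Gamma_j-\Gamma_j^*)^{1/2}$, both extended by zero on $|0\rangle$. Add jumps from block $j$ to block $j+1$ at rate $1/h_j$, acting as the identity on $\mathbb C|0\rangle\oplus\mathcal K$.

In the Heisenberg picture, $X_\xi=\bigoplus_j|\xi_j\rangle\langle0|$ evolves according to (1). Put $\check O_i=X_{\xi(0)}+X_{\xi(0)}^\dagger$, which has norm $\max_j|\xi_j(0)|$.

Let $|k\rangle$, $k\ge1$, be an orthonormal basis of $\mathcal K$. By Lemma 3(a), $\mathcal E|k\rangle=[A_k]$ with $\sum_{k\ge1}A_kA_k^\dagger\le\mathbb 1$. Set $A_0=\mathbb 1$. For $X\in\check{\mathscr A}$ with zeroth block $X_0$, define
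$$\mathcal R^\dagger(X)=\frac12\sum_{a,b\ge0}\langle a|X_0|b\rangle A_aA_b^\dagger+\frac12\langle0|X_0|0\rangle\Big(\mathbb 1-\sum_{k\ge1}A_kA_k^\dagger\Big).$$
This map is unital and completely positive, and $\mathcal R^\dagger(X_\xi)=\frac12\sum_{k\ge1}\langle k|\xi_0\rangle A_k$. The reduced output is thus $\operatorname{Re}\,(\mathcal E\xi_0(t))(0,\rho)=y_i(t,\rho)$. ∎

### 4.2 Reduction to $d+1$ levels

We need a quadratic Lyapunov function for $G$ that is well placed relative to $\mathcal C$. The estimate below is in the spirit of similarity theory [15]. Its last step is a version of the peak-gain bound of Boyd and Doyle [17].

**Proposition 1.** *There is $Q>0$ such that $G^*Q+QG\le0$, $Q^{-1}\in\mathcal C$, and*
$$[A]^*Q[A]\le(2d+\sqrt d)^2\|A\|^2\qquad\text{for all }A\in\mathscr N^\perp .$$

*Proof.* The last two conditions define a compact set of positive definite matrices. By Lemma 3(a,c), the semigroup of $G-\epsilon I$ also preserves $\mathcal C$. Letting $\epsilon\downarrow0$ at the end, we may assume that all eigenvalues of $G$ have negative real part.

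Minimize the convex function
$$f(Q)=\max_{P\in\mathcal C}\operatorname{tr}QP+\max_{R\in\mathcal C^\circ}\operatorname{tr}RQ^{-1}$$
over $Q>0$ with $G^*Q+QG\le0$. The sublevel sets are compact and the constraint is strictly feasible. Change basis so that a minimizer is $Q=I$. The optimality conditions provide $Y_0\ge0$, and $P,R$ attaining the two maxima, with
$$GY_0+Y_0G^*=R-P .$$
Since $f(sI)$ is minimal at $s=1$, we also have $\operatorname{tr}P=\operatorname{tr}R=:a$. We claim that $a\le2d+\sqrt d$.

For $\eta>0$ put
$$Y=Y_0+\eta\int_0^\infty T_tT_t^*\,dt>0,\qquad B=(P+\eta I)^{1/2},\qquad S=R^{1/2}.$$
Then $GY+YG^*=S^2-B^2$. Define
$$Z=(B-S)Y^{-1/2},\qquad F=-Y^{-1/2}(GY^{1/2}+BZ).$$
Expanding gives
$$Y^{1/2}(F+F^*+Z^*Z)Y^{1/2}=B^2-S^2-B(B-S)-(B-S)B+(B-S)^2=0 .$$
Consequently $-\frac{d}{ds}\|e^{sF}\|_2^2=\|Ze^{sF}\|_2^2=\|e^{sF}Z^*\|_2^2$. Hence
$$\int_0^\infty\|Ze^{tF}Z^*\|_2\,dt\le\int_0^\infty\|Ze^{tF/2}\|_2\,\|e^{tF/2}Z^*\|_2\,dt\le2d .\tag{2}$$

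The derivative of $T_tY^{1/2}e^{tF}$ is $-T_tBZe^{tF}$, so $Y^{1/2}=\int_0^\infty T_tBZe^{tF}dt$. Substitute this into $S=B-Y^{1/2}Z^*$, multiply by $S$ and take traces:
$$a=\operatorname{tr}(SB)-\int_0^\infty\operatorname{tr}\big(ST_tB\cdot Ze^{tF}Z^*\big)\,dt .$$
By Lemma 3(c) and $\|T_t\|\le1$, we have $\|ST_tB\|_2^2\le1+\eta a$. With (2) this gives $a\le(\sqrt d+2d)\sqrt{1+\eta a}$. Letting $\eta\downarrow0$ proves the claim.

Now take $Q=aI$. Lemma 3(b) gives $Q^{-1}\in\mathcal C$. If $\|A\|\le1$, then $[A][A]^*\in\mathcal C$, so $[A]^*Q[A]\le a^2$. ∎

**Theorem 3.** *Every QSO has a physical exact model with $d+1$ levels, one Hermitian noise operator, and overhead at most $2d+\sqrt d$.*

*Proof.* Choose coordinates in which the matrix $Q$ of Proposition 1 is $I$. Apply Lemma 4 with $m=0$, $\mathcal K=V$, $\mathcal E=I$ and $\Gamma_0=G$. ∎

Every exact model has at least $\sqrt d$ levels. The number of qubits used here is therefore at most twice the minimum, plus one.

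### 4.3 Nearly optimal overhead

**Theorem 4.** *Every QSO with $d\ge2$ has a physical exact model with $O(d^{23}\log d)$ levels and overhead $O(\sqrt d\log^{3/2}d)$. The implied constants are absolute.*

No assumption is made on the spectral gap, the frequencies or the Jordan structure. The proof, given in Appendix A, has three steps.

1. At time $t$, group the modes that have not yet decayed into clusters of nearby frequencies.
2. Rotate each cluster at one frequency, and let the classical clock supply the remaining slow evolution exactly.
3. When a cluster splits, let its largest part keep the same register. All registers together then have dimension $O(d\log d)$.

### 4.4 A lower bound

The following argument adapts Pisier's method for non-exact operator spaces [18].

**Theorem 5.** *For all $d,N\ge1$ there is a QSO of linear dimension $d$, with $\mathcal L=0$ and arbitrary initial states, for which every physical exact model with at most $N$ levels has overhead at least $\sqrt d/5$.*

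*Proof.* Let $X_1,\dots,X_d$ be independent $n\times n$ GUE matrices, normalized so that almost surely $\frac1n\operatorname{tr}X_i^2\to1$ and $\|X_i\|\to2$. By the Haagerup–Thorbjørnsen theorem [19], for fixed Hermitian $B_i\in\mathbb C^{N\times N}$, almost surely
$$\limsup_{n\to\infty}\Big\|\sum_iB_i\otimes X_i\Big\|\le\Big\|\sum_iB_i\otimes s_i\Big\|\le2\sqrt d\,\max_i\|B_i\|,$$
where the $s_i$ are free standard semicircular elements. A finite net makes this uniform over bounded $B_i$.

So for every $\epsilon>0$ there are linearly independent Hermitian $X_i$ with $\frac1n\operatorname{tr}X_i^2\ge1-\epsilon$, $\|X_i\|\le2+\epsilon$, and
$$\Big\|\sum_iB_i\otimes X_i\Big\|\le(2+\epsilon)\sqrt d\,\max_i\|B_i\|$$
for all Hermitian $B_i$ of size at most $N$.

Take $O_i=X_i^T$. Exactness at $t=0$ gives $\mathcal R^\dagger(\check O_i)=O_i$. Evaluating on a maximally entangled vector, and using that $\mathcal R^\dagger$ is completely contractive, we obtain
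$$(1-\epsilon)d\le\Big\|\sum_iO_i\otimes X_i\Big\|\le\Big\|\sum_i\check O_i\otimes X_i\Big\|\le(2+\epsilon)^2\sqrt d\,\Lambda .$$
A small $\epsilon$ gives the claim. ∎

## 5 Illustrative application: the boundary-driven XX chain

Consider the $N$-spin boundary-driven chain of [1] with the anisotropy set to zero. The noise operators are multiples of $\sigma_\pm^{(1)}$ and $\sigma_\pm^{(N)}$. The outputs are the local magnetizations $\sigma_z^{(j)}$ and the spin currents, and all initial states are allowed.

Under the Jordan–Wigner transformation, these observables lie in $\operatorname{span}\{\mathbb 1,c_j^\dagger c_k\}$. The Hamiltonian is quadratic and conserves particle number. On even observables the parity strings cancel, so the boundary dissipators act as linear fermionic loss and gain. The span is therefore invariant, as is well known, and $d\le N^2+1$.

Theorem 1 gives an exact Lindblad model of dimension at most $2N^2+2$. Theorem 4 gives one on $O(\log N)$ qubits with overhead $O(N\log^{3/2}N)$.

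In contrast, a physical model with overhead at most $1$ needs at least $2^N$ levels. Two distinct computational basis states differ at some site $j$. Their images give the expectations $+1$ and $-1$ to the contraction representing $\sigma_z^{(j)}$, so they have orthogonal supports.

This lower bound applies to the reductions of [1], iterated in any order. They are physical, and their observables $\check O_i=\mathcal J^\dagger(O_i)$ come from a CPTP injection map $\mathcal J$. They can therefore miss the minimum in Problem 1 by a factor exponential in $N$.

## 6 Conclusions and outlook

The minimal Lindblad dimension and the minimal linear dimension differ by a factor of at most two. This factor is sharp, and the exact minimum is NP-hard to compute. For physical models whose size depends only on $d$, the optimal worst-case overhead is $\sqrt d$ up to a polylogarithmic factor, and polynomially many levels achieve it.

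We have not determined whether the logarithms in Theorem 4 are necessary, or whether its overhead is attainable with $O(d)$ levels. The exponent $23$ has not been optimized. Our bounds also do not address the locality of the reduced generator or the circuit complexity of the reduction channel.

## Appendix A: Proof of Theorem 4

Use coordinates in which the matrix $Q$ of Proposition 1 is $I$. Then $G$ is dissipative and $I\in\mathcal C$, so every $R\in\mathcal C^\circ$ satisfies $R\le I$. Fix $v=y_i/\|O_i\|$. By Proposition 1 and Lemma 3(c),
$$|v|\le3d,\qquad|R^{1/2}T_tv|\le1\qquad(t\ge0,\ R\in\mathcal C^\circ).\tag{3}$$
Only the final observable will depend on $i$. Put $\Theta=c_0d^4$, where $c_0$ is a sufficiently large absolute constant.

### A.1 Bands, clusters and packets

Write the eigenvalues of $G$ as $\lambda=-\gamma_\lambda+i\omega_\lambda$. For a spectral subspace $U$, let $\pi_U$ be its spectral projection. A Schur basis of $U$ gives
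$$G|_U=K+\Delta,\qquad K=\operatorname{diag}(i\omega_\lambda),\qquad\|\Delta\|_2\le2\sum\gamma_\lambda,\tag{4}$$
where the sum runs over the eigenvalues of $G|_U$ with multiplicity. Indeed, $\Delta$ is triangular with real diagonal, and $D=-(\Delta+\Delta^*)/2\ge0$. Thus $\|\Delta\|_2^2\le2\|D\|_2^2\le2(\operatorname{tr}D)^2$.

*Bands.* Order the distinct positive decay rates, and cut the list wherever consecutive rates have ratio greater than $1+1/d$. The pieces are called bands. A band with least rate $\gamma$ lies in $[\gamma,3\gamma]$. It is *expired* at all times $t\ge\Theta/\gamma$. An eigenvalue is *live* unless its rate belongs to an expired band. Live eigenvalues satisfy $t\gamma_\lambda\le3\Theta$.

*Clusters.* Order the distinct frequencies $\omega_\lambda$. At time $t>0$, cut the list at every gap of length at least $g=\Theta^2/t$; at $t=0$ make no cut. The pieces are called clusters. They have diameter at most $dg$, and they refine as $t$ grows. Let $U_S(t)$ be the spectral subspace of the live eigenvalues with frequency in the cluster $S$.

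*Packets.* A packet is the spectral subspace of those eigenvalues of one band whose frequencies lie in one cluster at the band's expiry time. At any time $t$, the space $V$ is the direct sum of the spaces $U_S(t)$ and the expired packets.

**Lemma 5.** *If a packet $W$ expires at time $\tau$, then $\|T_s\pi_W\|\le1/(6d^2)$ for all $s\ge\tau/2$.*

*Proof.* Let $\gamma=\Theta/\tau$ be the least rate of its band. By (4), the strictly triangular part of $G|_W$ has norm at most $6d\gamma$. The Dyson expansion in this part terminates, so
$$\|T_s|_W\|\le e^{-\gamma s}\sum_{k<d}\frac{(6d\gamma s)^k}{k!}\le(12d)^de^{-\gamma s/2}.$$

Next we bound $\pi_W$. By dissipativity, $Gx=i\omega x$ implies $G^*x=-i\omega x$. Hence the spectral projection $\Pi$ for the eigenvalues with negative real part is orthogonal. On its range consider
$$b(G)=\prod_\mu(G-\mu)(G+\bar\mu)^{-1},$$
where $\mu$ runs, with multiplicity, over the eigenvalues with negative real part that do not belong to $W$. Each factor is a contraction because $G$ is dissipative. The product annihilates the generalized eigenspaces of these $\mu$.

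Let $\lambda$ belong to $W$. If $\mu$ is in another band, then
$$\left|\frac{\lambda-\mu}{\lambda+\bar\mu}\right|\ge\frac{|\gamma_\lambda-\gamma_\mu|}{\gamma_\lambda+\gamma_\mu}\ge\frac1{3d}.$$
If $\mu$ is in the same band, then $|\omega_\lambda-\omega_\mu|\ge\Theta\gamma\ge\gamma_\lambda+\gamma_\mu$, and the ratio is at least $1/\sqrt2$.

Thus $b(G)|_W$ is a contraction whose determinant has modulus at least $(3d)^{-d^2}$. It follows that $\pi_W=(b(G)|_W)^{-1}b(G)\Pi$ has norm at most $(3d)^{d^2}$. Altogether $\|T_s\pi_W\|\le(12d)^d(3d)^{d^2}e^{-\Theta/4}$, which suffices for large $c_0$. ∎

### A.2 A square-function estimate

The next lemma is a Littlewood–Paley argument of the kind used by Rubio de Francia [20].

**Lemma 6.** *Let $z(u)=\sum_\omega e^{i\omega u}z_\omega$ be a finite sum with $z_\omega\in\mathbb C^d$. Suppose its frequencies are partitioned into sets $S$ whose convex hulls have length at most $dg$ and mutual distance at least $g$. If $|z(u)|\le3+g|u|$ on $\mathbb R$, then*
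$$\Big(\sum_S\Big|\sum_{\omega\in S}z_\omega\Big|^2\Big)^{1/2}=O(\log d).$$

*Proof.* Let $\psi$ be smooth, compactly supported and $\mathbb C^d$-valued, and let $\ell\ge g/2$. Fourier inversion, Cauchy–Schwarz with the weight $1+\ell^2u^2$, and Plancherel's theorem give
$$\Big|\sum_\omega\langle\psi(\omega),z_\omega\rangle\Big|\le\|\psi-\ell^2\psi''\|_{L^2}\Big\|\frac{z(u)}{1+\ell^2u^2}\Big\|_{L^2}=O(\ell^{-1/2})\,\|\psi-\ell^2\psi''\|_{L^2}.\tag{5}$$

Let $(a_S,b_S)$ be the $g/2$-neighbourhood of the hull of $S$. These intervals are disjoint. Fix a smooth function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\ell_k=2^{k-1}g$ and
$$\chi_{S,k}(\omega)=\theta\Big(\frac{\omega-a_S}{\ell_k}\Big)\,\theta\Big(\frac{b_S-\omega}{\ell_k}\Big).$$
Let $k_*=O(\log d)$ be the first index with $\ell_{k_*}\ge(d+1)g$. Set $\psi_{S,k}=\chi_{S,k}-\chi_{S,k+1}$ for $0\le k<k_*$, and $\psi_{S,k_*}=\chi_{S,k_*}$. The sum over $k$ is $\chi_{S,0}$, which equals $1$ on $S$ and $0$ on the other sets.

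Each $\psi_{S,k}$ is supported on a subset of $[a_S,b_S]$ of measure at most $4\ell_k$, and $|\psi_{S,k}|+\ell_k^2|\psi_{S,k}''|=O(1)$. For vectors $c_S$ with $\sum_S|c_S|^2=1$, the right side of (5) is therefore $O(1)$ when $\psi=\sum_Sc_S\psi_{S,k}$ and $\ell=\ell_k$. Sum over $k$ and take the supremum over $(c_S)$. ∎

**Lemma 7.** *For $t\ge0$ and $R\in\mathcal C^\circ$, the vectors $w_S=T_t\pi_{U_S(t)}v$ satisfy $|w_S|\le5d$ and $\sum_S|R^{1/2}w_S|^2=O(\log^2d)$.*

*Proof.* For $t=0$ this is (3). For $t>0$, let $U$ be the spectral subspace of all live eigenvalues, and put $w=T_t\pi_Uv$. By Lemma 5,
$$|T_s(I-\pi_U)v|\le1\qquad(s\ge t/2).\tag{6}$$
In particular $|w|\le4d$. Apply (4) on $U$. With $g=\Theta^2/t$, it gives $\|\Delta\|\le6dg/\Theta$.

Let $E_S$ be the orthogonal spectral projection of $K$ for the frequencies in $S$. Both $E_S$ and $\pi_{U_S(t)}|_U$ are Riesz integrals over the boundary of the $g/2$-neighbourhood of the segment $i\operatorname{conv}S$. This contour has length at most $4dg$. On it, the resolvents of $K$ and $G|_U$ have norms at most $2/g$ and $4/g$. By the resolvent identity, the two projections differ by $O(d^2/\Theta)$. Hence
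$$|w_S-E_Sw|\le1/d ,\tag{7}$$
which proves the first assertion.

Put $z(u)=R^{1/2}e^{uK}w$, so that $|z(u)|\le4d$ for all real $u$. If $|u|\le4d/g$, then $t+u\ge t/2$ and
$$|e^{uK}w-T_{t+u}\pi_Uv|\le4d\,\big(e^{|u|\|\Delta\|}-1\big)\le1 .$$
For these $u$, (3) and (6) give $|z(u)|\le3$. Thus $|z(u)|\le3+g|u|$ everywhere. Lemma 6 gives $\sum_S|R^{1/2}E_Sw|^2=O(\log^2d)$, and (7) completes the proof. ∎

### A.3 The clock

There are at most $2d$ times $\tau_1<\tau_2<\cdots$ at which a band expires or a cluster splits. Put $\tau_0=0$. Divide each interval $[\tau_e,\tau_{e+1}]$ into $\nu=\lceil16d^5\Theta^4\rceil$ equal steps. This gives a grid $0=t_0<\dots<t_m$ with $m\le2d\nu=O(d^{22})$. Set $h_j=t_{j+1}-t_j$.

Choose a frequency $\omega_S\in S$ for every cluster that ever occurs. Let $\Omega_j$ act as $i\omega_S$ on each $U_S(t_j)$, and as $G$ on each packet expired at $t_j$. Define
$$G_j=G-\Omega_j,\qquad D_0=I,\qquad D_{j+1}=(I+h_jG_j)D_j .$$
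These operators commute with one another and with $G$. At $t_m$, every cluster is a single frequency and every live eigenvalue is imaginary and semisimple, so $G_m=0$. Substitution now shows that $x_j(t)=D_jT_tv$ solves exactly
$$\dot x_j=\Omega_jx_j+\frac{x_{j+1}-x_j}{h_j}\quad(j<m),\qquad\dot x_m=\Omega_mx_m .\tag{8}$$

We next estimate $D_j$. Suppose $t_l\in[\tau_e,\tau_{e+1})$. The clusters at $t_l$ have diameter at most $d\Theta^2/\tau_{e+1}$, and the live rates are at most $3\Theta/\tau_{e+1}$. Since $h_l\le\tau_{e+1}/\nu$, (4) gives
$$\|h_lG_l|_{U_S(t_l)}\|\le2d\Theta^2/\nu .$$

Fix $j$. Let $X$ be either a space $U_S(t_j)$, with $s=t_j$, or a packet expired at $t_j$, with $s$ its expiry time. For $t_l<s$, the space $X$ lies in a single $U_{S'}(t_l)$, and $G_l=G-i\omega_{S'}$ on $X$. For $s\le t_l<t_j$, we have $G_l=0$ on $X$.

Use $\|\log(I+Z)-Z\|\le\|Z\|^2$ for $\|Z\|\le1/2$, together with $m(2d\Theta^2/\nu)^2\le1/(2d^2)$. This yields
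$$D_j|_X=e^{i\vartheta}(I+Z_X)\,T_s|_X,\qquad\vartheta\in\mathbb R,\quad\|Z_X\|\le d^{-2}.$$
By Lemmas 5 and 7, for every $j$ and every $R\in\mathcal C^\circ$,
$$\sum_S|R^{1/2}D_j\pi_{U_S(t_j)}v|^2+\sum_{W\text{ expired at }t_j}|D_j\pi_Wv|^2=O(\log^2d).\tag{9}$$

### A.4 The registers

The clusters occurring at all times form a rooted tree whose leaves are the single frequencies. Give a cluster $S$ the weight $\dim V_S$, where $V_S$ is the spectral subspace of *all* eigenvalues with frequency in $S$.

We use the heavy-path decomposition [21]: joining each internal node to one child of largest weight partitions the tree into paths $p$, each ending at a leaf. Let $V_p=V_S$, where $S$ is the top node of $p$. A child that is not chosen has at most half the weight of its parent. Each eigenvalue therefore contributes to at most $1+\log_2d$ of the spaces $V_p$, and
$$\sum_p\dim V_p\le d(1+\log_2d).$$

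Let $J_p$ be a matrix whose columns form an orthonormal basis of $V_p$. As in John's ellipsoid argument, choose $R\in\mathcal C^\circ$ maximizing $\sum_p\log\det(J_p^*RJ_p)$. The path through the root has $V_p=V$, so $R>0$. Put $P=\sum_pJ_p(J_p^*RJ_p)^{-1}J_p^*$. First-order optimality gives
$$\operatorname{tr}R'P\le\operatorname{tr}RP=\sum_p\dim V_p\qquad\text{for all }R'\in\mathcal C^\circ.\tag{10}$$

Define
$$\mathcal K=\bigoplus_pV_p\ \oplus\bigoplus_{W\text{ packet}}W,\qquad M=d(2+\log_2d).$$
Give each register $V_p$ the norm $|R^{1/2}\cdot|$ and each register $W$ the Euclidean norm. Then $\dim\mathcal K\le M$.

Let $\mathcal E_0:\mathcal K\to V$ add up the components. The matrix $\mathcal E_0\mathcal E_0^*$ equals $P$ plus the orthogonal projections onto the packets. There are at most $d$ of these, each bounded by $I\in\mathcal C$. By (10) and Lemma 3(b), $\mathcal E=\mathcal E_0/\sqrt M$ satisfies $\mathcal E\mathcal E^*\in\mathcal C$.

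Let $\Gamma_j$ act on the register $V_p$ as $i\omega_S$, where $S$ is the cluster at time $t_j$ that contains the leaf of $p$. Let it act on the register $W$ as $\Omega_j|_W$, which is an imaginary scalar before expiry and $G|_W$ afterwards. Each $\Gamma_j$ is dissipative.

Define $\kappa_j:V\to\mathcal K$ as follows. Place $\pi_{U_S(t_j)}x$ in the register of the path through $S$, and place $\pi_Wx$ in the register $W$ for each packet expired at $t_j$. Distinct clusters at one time are disjoint, so they use distinct registers. Then
$$\mathcal E_0\kappa_j=I,\qquad\Gamma_l\kappa_j=\kappa_j\Omega_l\quad(l\le j).\tag{11}$$
For the second identity, let $S$ be a cluster at $t_j$. The leaf of its path belongs to $S$, so the cluster at $t_l$ containing that leaf is the one containing $S$. Thus $\Gamma_l$ and $\Omega_l$ multiply this component by the same scalar. On packets they agree by definition.

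Consider a solution $x$ of (8) whose initial data vanish except at one index $j$. Its components with $l>j$ stay zero. By (11), $\xi_l=\kappa_jx_l$ then solves (1), and $\mathcal E_0\xi_0=x_0$. Summing over $j$, the solution of (1) with initial data $\xi_j(0)=\sqrt M\,\kappa_jD_jv$ satisfies
$$\mathcal E\xi_0(t)=D_0T_tv=T_tv .$$
By (9), $|\xi_j(0)|=O(\sqrt M\log d)=O(\sqrt d\log^{3/2}d)$ for every $j$. Lemma 4 now gives a physical exact model with this overhead and at most $(m+1)(M+1)=O(d^{23}\log d)$ levels. ∎

## References

[1] T. Grigoletto, Y. Tao, F. Ticozzi, L. Viola, *Exact model reduction for continuous-time open quantum dynamics*, Quantum (2025), arXiv:2412.05102.

[2] T. Grigoletto, F. Ticozzi, *Model reduction for quantum systems: discrete-time quantum walks and open Markov dynamics*, arXiv:2307.06319.

[3] T. Grigoletto, C. Pellegrini, F. Ticozzi, *Quantum model reduction for continuous-time quantum filters*, arXiv:2501.13885.

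[4] T. Grigoletto, L. Viola, F. Ticozzi, *Model reduction for controlled quantum Markov dynamics*, arXiv:2510.25546.

[5] T. Grigoletto, A. Sarlette, F. Ticozzi, L. Viola, *Approximate reduced Lindblad dynamics via algebraic and adiabatic methods*, arXiv:2603.11982.

[6] A. Bluhm, L. Rauber, M. M. Wolf, *Quantum compression relative to a set of measurements*, arXiv:1708.04898.

[7] V. I. Yashin, *The extension of unital completely positive semigroups on operator systems to semigroups on C\*-algebras*, arXiv:2206.09270.

[8] M. M. Wolf, D. Pérez-García, *Assessing dimensions from evolution*, arXiv:0901.2542.

[9] Z.-X. Shang, N. Guo, D. An, Q. Zhao, *Design nearly optimal quantum algorithm for linear differential equations via Lindbladians*, arXiv:2410.19628.

[10] M. I. Khan, *Autonomous Lindblad realizability of nonunitary linear dynamics with a Carleman lattice Boltzmann application*, arXiv:2608.09808.

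[11] R. D. Somma, R. King, R. Kothari, T. O'Brien, R. Babbush, *Shadow Hamiltonian simulation*, arXiv:2407.21775.

[12] Z. Liu, *The complexity of minimal positive realization*, arXiv:2610.27962.

[13] *Sharp similarity bounds for transient peaks of matrix powers and exponentials*, arXiv:2612.44172.

[14] G. W. Soules, Linear Multilinear Algebra 13 (1983); H. Minc, Proc. Amer. Math. Soc. 83 (1981).

[15] V. Paulsen, *Completely Bounded Maps and Operator Algebras*, Cambridge University Press (2002).

[16] C. J. Colbourn, *The complexity of completing partial Latin squares*, Discrete Appl. Math. 8 (1984).

[17] S. Boyd, J. Doyle, *Comparison of peak and RMS gains for discrete-time systems*, Systems Control Lett. 9 (1987).

[18] G. Pisier, *Exact operator spaces*, Astérisque 232 (1995).

[19] U. Haagerup, S. Thorbjørnsen, Ann. of Math. 162 (2005), 711–775.

[20] J. L. Rubio de Francia, *A Littlewood–Paley inequality for arbitrary intervals*, Rev. Mat. Iberoamericana 1 (1985).

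[21] D. D. Sleator, R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci. 26 (1983).
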